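\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}

\title{Certified Safe Points for Resilient Vector Consensus\\ with Superposed States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In resilient vector consensus, an agent moves towards a \emph{safe point}, one that lies in the convex hull of its normal neighbors' states whichever $F$ neighbors are adversarial. Abbas, Shabbir, Li and Koutsoukos proved that an interior safe point exists when $N\ge(d+1)(F+1)$ states in general position in $\R^d$ are received separately. We remove the assumption of separate reception. The agent observes only $d+1$ Hermitian matrices of size $N$, the first positive definite, in which any number of states are superposed with unknown signatures. The attack is arbitrary, provided that it vanishes on some subspace of codimension $F\ge1$. We show that at the optimal threshold $N\ge(d+1)F+1$ there is a safe point with a certificate that consists of one matrix of polynomial dimensions. In general position, $N\ge(d+1)F+2$ gives an interior safe point. The main step is a bound of independent interest: the joint rank-$k$ numerical range of $d$ Hermitian $n\times n$ matrices is nonempty if $n\ge(d+1)k-1$. The best general bound known to us was $n\ge(d+1)^2(k-1)$, and the rank we guarantee is within one of the best possible. We also give deterministic polynomial algorithms, in real arithmetic, for approximately safe points.
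\end{abstract}

\section{Introduction}

In resilient vector consensus, the normal agents of a network must agree on a point of $\R^d$ without leaving the convex hull of their initial states, although some agents send false values \cite{MHVG,PH}. The usual update moves each agent towards a \emph{safe point} of its neighborhood. Two questions then determine how many adversaries can be tolerated: when such a point exists, and how an agent can obtain one that it knows to be safe.

Abbas, Shabbir, Li and Koutsoukos \cite{ASLK} related safe points to centerpoints. They proved that $N$ states in general position, at most $F$ of them false, have an interior safe point if $N\ge(d+1)(F+1)$. They also pointed out that testing a given point for safety is coNP-complete. It therefore matters that some safe point has a short proof of safety, which a Tverberg partition provides.

All of this assumes that the agent has a list of its neighbors' states. On a shared channel, or when messages are summed inside the network, it has only a superposition of them. In this paper, we show that the number of tolerable adversaries is the same in that setting, even if a proof of safety is required. The role of $N$ is played by the dimension of the channel, and the agent needs to know neither the individual signatures nor the number of its neighbors. Our contributions are as follows.

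\begin{itemize}
\item We characterize the safe points of a superposition by a depth function that counts negative eigenvalues (Theorem~\ref{thm:char}).
\item For $F\ge1$, we prove that $N\ge(d+1)F+1$ gives a safe point with a certificate, and that $N\ge(d+1)F+2$ gives an interior safe point in general position (Theorem~\ref{thm:main}). Both thresholds are sharp. The existence theorem of \cite{ASLK} follows by taking diagonal matrices.
\item To obtain the certificate, we show that any $d$ Hermitian matrices of size $n\ge(d+1)k-1$ compress to scalars on a common $k$-dimensional subspace (Theorem~\ref{thm:range}). This raises the certified resilience from about $N/(d+1)^2$ to $\lceil N/(d+1)\rceil-1$.
\item We compute deterministically a point within $\varepsilon\rho$ of the normal states' convex hull, where $\rho$ bounds the magnitude of the received data. The number of arithmetic operations is polynomial in $N$ and $1/\varepsilon$ if $N>(d+1)F$, and in $N$ and $\log(1/\varepsilon)$ if $N>2(d+1)F$ (Proposition~\ref{prop:alg}).
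\end{itemize}

For separately received states, the computational bounds of \cite{ASLK} have since been surpassed. That paper tolerates $\Omega(N/d^2)$ adversaries in high dimension through the algorithm of Miller and Sheehy \cite{MS}. Following Cherapanamjeri \cite{Ch}, Dutta and Dutta \cite{DD} found points of depth $N/(2(d+1))$ deterministically with polynomially many arithmetic operations. Hajiaghayi \cite{Ha} computes exact Tverberg partitions in randomized polynomial time. These algorithms need the individual points, and we do not improve on them when the points are available. For noncommuting matrices, the closest work comes from quantum error correction. Knill, Laflamme and Viola \cite{KLV} and Li and Poon \cite{LP} obtain scalar compressions under a condition quadratic in $d$, and Weaver \cite{We} studies the gap between that condition and the linear lower bound. Li, Poon and Sze \cite{LPS} settled the case $d=2$.

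Section~\ref{sec:not} sets up the model, and Section~\ref{sec:back} recalls the known bounds. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:ex} works out an example, and Section~\ref{sec:con} concludes.

\section{Notations and Preliminaries}\label{sec:not}

We consider one normal agent at one time step. Throughout, $d\ge1$ and $1\le F<N$. We write $X^*$ for the conjugate transpose and $\|X\|$ for the Euclidean or Frobenius norm.

\emph{Aggregates --} An \emph{aggregate} of size $N$ is a tuple $A=(A_0,\dots,A_d)$ of Hermitian $N\times N$ matrices with $A_0$ positive definite. For an affine function $\ell(x)=a_0+\sum_{j=1}^d a_jx_j$ on $\R^d$, put
\[
A(\ell)=\sum_{j=0}^d a_jA_j,
\]
and let $\nu(\ell)$ be the number of negative eigenvalues of $A(\ell)$. Equivalently, $\nu(\ell)$ is the largest dimension of a subspace on which $A(\ell)$ is negative definite.

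\emph{Normal and Adversarial Neighbors --} A normal neighbor $m$ has a state $x_m\in\R^d$ and a \emph{signature} $u_m\in\C^N$. With the convention $x_{m,0}=1$, the agent receives
\begin{equation}\label{eq:model}
A_j=\sum_{m\text{ normal}}x_{m,j}\,u_mu_m^*+\Delta_j,\qquad j=0,\dots,d.
\end{equation}
The Hermitian matrices $\Delta_j$ are the attack. We require a subspace $S\subseteq\C^N$ of codimension at most $F$ such that $z^*\Delta_jz=0$ for all $z\in S$ and all $j$. A representation \eqref{eq:model} with this property and finitely many normal neighbors is an \emph{$F$-explanation} of $A$. In every $F$-explanation,
\begin{equation}\label{eq:clean}
z^*A(\ell)z=\sum_{m\text{ normal}}\ell(x_m)\,|u_m^*z|^2\qquad(z\in S).
\end{equation}
The agent knows only $A$ and $F$.

For instance, $F$ adversaries may each use an arbitrary signature and an arbitrary state. Then $S$ is the orthogonal complement of their signatures. One may think of the $A_j$ as noise-free covariances at a receiver with $N$ antennas, with states encoded in transmission powers and signatures given by the channels. An adversary with channel $u$ that correlates its signal with those of others adds terms $uw^*+wu^*$, which are also allowed. Some restriction on the attack is unavoidable, since an unrestricted summand can replace $A$ by any other aggregate.

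\emph{Separate Reception --} If $N$ neighbors use the standard basis vectors as signatures, then $A(\ell)=\operatorname{diag}(\ell(x_1),\dots,\ell(x_N))$. This \emph{diagonal} aggregate is the setting of \cite{ASLK}.

\emph{General Position --} An aggregate is in \emph{general position} if, for $1\le q\le d$ and any $q$ linearly independent affine functions, the corresponding matrices $A(\ell)$ have a common kernel of dimension at most $d+1-q$. Suppose that $N\ge d+1$ points are in general position in the usual sense, so that no hyperplane contains more than $d$ of them. A flat of dimension $d-q$ then contains at most $d+1-q$ of the points. Hence their diagonal aggregate is in general position.

\section{Background on Safe Points and Their Certificates}\label{sec:back}

\begin{defi}[Safe point]
A point $s\in\R^d$ is \emph{$F$-safe} for $A$ if it lies in the convex hull of the normal states in every $F$-explanation of $A$. It is \emph{strictly $F$-safe} if it always lies in the interior of that hull.
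\end{defi}

The term ``safe'' in \cite{ASLK,PH} refers to the strict notion. In the algorithm of \cite{PH}, agent $i$ finds a safe point $s_i(t)$ and sets
\[
x_i(t+1)=\alpha_i(t)s_i(t)+(1-\alpha_i(t))x_i(t),\qquad 0<\alpha_i(t)<1.
\]
By induction, normal states then stay in their initial convex hull. Agreement depends also on the network, and we do not study it here. The main existence theorem of \cite{ASLK} is the following.

\begin{theorem}[\cite{ASLK}]\label{thm:old}
Let $N\ge(d+1)(F+1)$ points be in general position in $\R^d$. Then some point is interior to the convex hull of every $N-F$ of them.
\end{theorem}

By Tverberg's theorem \cite{Tv}, any $(d+1)F+1$ points split into $F+1$ parts whose convex hulls share a point. One part contains no adversary, so the partition proves that the point is safe. An aggregate has no points to partition, and we use the following substitute. Here $I_R\otimes A_j$ is the block diagonal matrix with $R$ copies of $A_j$.

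\begin{defi}[Certificate]
A \emph{certificate of order $R$} for $s\in\R^d$ is a matrix $V$ with $RN$ rows and $RF+1$ columns such that
\[
V^*(I_R\otimes A_0)V=I,\qquad V^*(I_R\otimes A_j)V=s_jI\quad(j=1,\dots,d).
\]
\end{defi}

A certificate is checked by matrix multiplication. A Tverberg partition gives one of order $1$ for a diagonal aggregate: each part contributes the column of square roots of its convex coefficients. When $A_0=I$, the points with a certificate of order $1$ form the \emph{joint rank-$(F+1)$ numerical range} of $A_1,\dots,A_d$. The best general nonemptiness result that we know is as follows.

\begin{theorem}[\cite{LP}, after \cite{KLV}]\label{thm:LP}
Let $k\ge2$ and $n\ge(d+1)^2(k-1)$. For any Hermitian $n\times n$ matrices $A_1,\dots,A_d$, there is $V\in\C^{n\times k}$ such that $V^*V=I$ and every $V^*A_jV$ is a scalar matrix.
\end{theorem}

This certifies safety only for $F\le N/(d+1)^2$. We address three questions.
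\begin{enumerate}
\item Which points are safe for a given aggregate?
\item Does Theorem~\ref{thm:old} survive superposition, and can safety be certified without losing a second factor of $d+1$?
\item How closely can an agent approach a safe point with polynomial work?
\end{enumerate}

\section{Safe Points of Superposed States}\label{sec:main}

\subsection{$F$-Safe Point and Depth}

\begin{defi}[Depth]
The \emph{depth} of $s$ is the minimum of $\nu(\ell)$ over all affine functions $\ell$ with $\ell(s)<0$.
\end{defi}

For a diagonal aggregate, this is the usual halfspace depth. The next result thus extends the link between safe points and deep points in \cite{ASLK}.

\begin{theorem}\label{thm:char}
A point is $F$-safe for an aggregate if and only if its depth exceeds $F$.
\end{theorem}

\begin{proof}
Suppose that $s$ is outside the convex hull of the normal states in some $F$-explanation. Choose $\ell$ nonnegative on these states with $\ell(s)<0$. By \eqref{eq:clean}, $A(\ell)$ is positive semidefinite on $S$, so $\nu(\ell)\le F$.

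Conversely, let $\ell(s)<0$ and $\nu(\ell)\le F$. Since $F<N$, the function $\ell$ is not constant. Add a small positive constant to $\ell$. Then $\ell(s)$ is still negative, and $A(\ell)$ is positive definite on a subspace $S$ of codimension at most $F$. After an affine change of coordinates, $\ell$ is the first coordinate function.

Restrict all forms to $S$. Take a finite set $U\subset S$ such that the matrices $uu^*$, $u\in U$, span the Hermitian forms on $S$. Scale these vectors down until $A_0-\sum_Uuu^*$ and $A_1-\sum_Uuu^*$ are positive definite. Diagonalizing the two simultaneously gives vectors $w$ and numbers $\lambda_w>0$ such that, on $S$,
\[
A_0=\sum_Uuu^*+\sum_www^*,\qquad A_1=\sum_Uuu^*+\sum_w\lambda_www^*.
\]
Give signature $w$ the state $(\lambda_w,0,\dots,0)$. Give each signature $u\in U$ a state with first coordinate $1$, and use the spanning property to choose the other coordinates so that $A_2,\dots,A_d$ are reproduced on $S$. This is an $F$-explanation in which $\ell$ is positive on all normal states. Hence $s$ is not $F$-safe.
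\end{proof}

\begin{lemma}\label{lem:cert}
A point with a certificate of any order is $F$-safe.
\end{lemma}

\begin{proof}
If $\ell(s)<0$, then $V^*(I_R\otimes A(\ell))V=\ell(s)I$ is negative definite of size $RF+1$. Thus $R\nu(\ell)\ge RF+1$, and Theorem~\ref{thm:char} applies.
\end{proof}

\subsection{Necessary Condition for an $F$-Safe Point}

The lower bounds come from the classical configuration of clusters at the vertices of a simplex, which is also used in \cite{ASLK}.

\begin{proposition}\label{prop:nec}
If $N\le(d+1)F$, some diagonal aggregate has no $F$-safe point. If $N=(d+1)F+1$, some diagonal aggregate in general position has no strictly $F$-safe point.
\end{proposition}

\begin{proof}
Let $w_0,\dots,w_d$ be the vertices of a regular simplex centered at the origin, and put $\ell_r(x)=-\langle w_r,x\rangle$. These functions sum to zero. Place at most $F$ points very close to each vertex. Then $\ell_r$ is negative on cluster $r$ and positive on the other clusters. For small $\tau>0$, we have $\nu(\ell_r-\tau)\le F$ for every $r$. No point makes all $\ell_r-\tau$ nonnegative, which proves the first claim.

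For the second claim, use $F$ points per cluster together with the origin, all in general position. We still have $\nu(\ell_r)\le F$, so only the origin can be safe. If cluster $0$ is adversarial, all normal states lie in $\{\ell_0\ge0\}$, and the origin is not interior to their hull.
\end{proof}

\subsection{Sufficient Condition in Arbitrary Dimension}

We first improve Theorem~\ref{thm:LP}. As in the variational proofs of Tverberg's theorem \cite{TV,Ro}, we minimize a sum of squared discrepancies and show that a positive minimum leaves something unused. Here the unused object is a vector orthogonal to the current solution under all $d+1$ forms, the kind of vector used in \cite{KLV}. Adding it to a column has no effect at first order and helps at second order, much as in low-rank semidefinite programming \cite{BM}.

\begin{theorem}\label{thm:range}
Let $k\ge2$, and let $(A_0,\dots,A_d)$ be an aggregate of size $n\ge(d+1)k-1$. Then there are $V\in\C^{n\times k}$ and $s\in\R^d$ with
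\[
V^*A_0V=I,\qquad V^*A_jV=s_jI\quad(j=1,\dots,d).
\]
\end{theorem}

\begin{proof}
Replacing each $A_j$ by $A_0^{-1/2}A_jA_0^{-1/2}$, we may assume that $A_0=I$. For $V\in\C^{n\times k}$, define
\[
E_j(V)=V^*A_jV-\frac{\tr(V^*A_jV)}{k}\,I,\qquad h(V)=\sum_{j=0}^d\|E_j(V)\|^2.
\]
Each $E_j(V)$ is Hermitian with trace zero. Let $V$ minimize $h$ on the sphere $\|V\|=1$, and write $\mu=h(V)$ and $E_j=E_j(V)$. If $\mu=0$, then $V^*V=I/k$, and $\sqrt{k}\,V$ is the required matrix. Suppose that $\mu>0$. By homogeneity,
\begin{equation}\label{eq:min}
h(V')\ge\mu\|V'\|^4\qquad\text{for all }V'\in\C^{n\times k},
\end{equation}
with equality at $V$.

\emph{Step 1: the first-order condition.} Since $\tr E_j=0$, the derivative of $h$ at $V$ in a direction $X$ is
\[
2\sum_{j=0}^d\tr\big(E_j(X^*A_jV+V^*A_jX)\big)=4\operatorname{Re}\tr\Big(X^*\sum_{j=0}^dA_jVE_j\Big).
\]
The derivative of $\|\cdot\|^4$ is $4\operatorname{Re}\tr(X^*V)$. Hence \eqref{eq:min} gives
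\begin{equation}\label{eq:first}
V(E_0-\mu I)+\sum_{j=1}^dA_jVE_j=0.
\end{equation}

\emph{Step 2: an unused vector.} Let $W=[\,V\;\;A_1V\;\cdots\;A_dV\,]$, a matrix with $(d+1)k$ columns. We claim that its kernel has dimension at least two. Let $Y$ be obtained by stacking $E_0-\mu I,E_1,\dots,E_d$ vertically. Then \eqref{eq:first} says that $WY=0$.

Suppose that $E_j\ne0$ for some $j\ge1$. Being Hermitian with trace zero, $E_j$ has both a positive and a negative eigenvalue. Thus $\rank Y\ge2$, and the claim holds. Otherwise, \eqref{eq:first} reads $V(E_0-\mu I)=0$. The matrix $E_0-\mu I$ has trace $-k\mu\neq0$, so $V$ has a nonzero kernel vector. Placing that vector in each of the $d+1\ge2$ blocks in turn proves the claim in this case too.

It follows that $\rank W\le(d+1)k-2<n$. There is therefore a unit vector $\xi\in\C^n$ with
\begin{equation}\label{eq:orth}
\xi^*A_jV=0\qquad(j=0,\dots,d).
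\end{equation}

\emph{Step 3: the second-order condition.} Put $b_j=\xi^*A_j\xi$, and let $e_1,\dots,e_k$ be the standard basis of $\C^k$. For real $t$, let $V_l=V+t\,\xi e_l^*$. By \eqref{eq:orth},
\[
V_l^*A_jV_l=V^*A_jV+t^2b_j\,e_le_l^*,\qquad\|V_l\|^2=1+t^2.
\]
Consequently,
\[
h(V_l)=\mu+2t^2\sum_{j=0}^db_j(E_j)_{ll}+t^4\Big(1-\frac1k\Big)\sum_{j=0}^db_j^2.
\]
Average this over $l=1,\dots,k$. The middle term vanishes because $\tr E_j=0$, so the average is $\mu+O(t^4)$. By \eqref{eq:min}, it is also at least $\mu(1+t^2)^2\ge\mu+2\mu t^2$. For small $t\ne0$, this contradicts $\mu>0$.
\end{proof}

\noindent\textbf{Remark 1.} By Lemma~\ref{lem:cert} and Proposition~\ref{prop:nec}, the conclusion can fail when $n\le(d+1)(k-1)$. The largest rank $k$ that can be guaranteed for all $d$-tuples of size $n$ therefore lies between $\lfloor(n+1)/(d+1)\rfloor$ and $\lceil n/(d+1)\rceil$. These numbers differ by at most one. They coincide when $d+1$ divides $n$ or $n+1$.

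\medskip
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d,F\ge1$, and let $A$ be an aggregate of size $N\ge(d+1)F+1$.
\begin{enumerate}
\item[(a)] There is an $F$-safe point with a certificate of order
\[
R=\Big\lceil\frac{d}{N-(d+1)F}\Big\rceil\le d.
\]
In particular, order $1$ suffices if $N\ge(d+1)(F+1)-1$.
\item[(b)] If $A$ is in general position and $N\ge(d+1)F+2$, the set of $F$-safe points has nonempty interior. Every point of that interior is strictly $F$-safe.
\end{enumerate}
The thresholds $(d+1)F+1$ and $(d+1)F+2$ are best possible.
\end{theorem}

\begin{proof}
(a) The aggregate $(I_R\otimes A_j)_j$ has size
\[
RN\ge(d+1)RF+d=(d+1)(RF+1)-1.
\]
Theorem~\ref{thm:range} with $k=RF+1$ gives a certificate, and Lemma~\ref{lem:cert} shows that the certified point is safe.

(b) Identify affine functions with their coefficient vectors in $\R^{d+1}$. Let $Q$ be the set of unit vectors $\ell$ with $\nu(\ell)\le F$. It is compact, because having more than $F$ negative eigenvalues is an open condition. We claim that $0\notin\conv Q$.

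Otherwise, take a positive linear dependence of minimal support. It gives positive multiples $\ell_0,\dots,\ell_q$ of members of $Q$ that sum to zero and span a space of dimension $q\ge1$. At the safe point from (a), these functions are all nonnegative, so they all vanish. Hence $q\le d$.

Let $S_r$ be the span of the eigenvectors of $A(\ell_r)$ with nonnegative eigenvalues, and let $Z=\bigcap_rS_r$. Then $\dim Z\ge N-(q+1)F$. For $z\in Z$, the numbers $z^*A(\ell_r)z$ are nonnegative and sum to zero, so each is zero. Since $z\in S_r$, this forces $A(\ell_r)z=0$. General position now gives $\dim Z\le d+1-q$, and therefore
\[
N\le(q+1)F+d+1-q=(d+1)F+1-(d-q)(F-1)\le(d+1)F+1.
\]
This contradiction proves the claim.

By separation, some $c\in\R^{d+1}$ has positive inner product with every member of $Q$. The constant function $1$ belongs to $Q$, so $c_0>0$. The point $s=(c_1,\dots,c_d)/c_0$ satisfies $\ell(s)>0$ for all $\ell\in Q$. By compactness, so does every point of a ball around $s$. This ball is $F$-safe by Theorem~\ref{thm:char}. The center of a ball of safe points is strictly safe by definition.

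Sharpness is Proposition~\ref{prop:nec}.
\end{proof}

\noindent\textbf{Remark 2.} Since $(d+1)(F+1)\ge(d+1)F+2$, part (b) applied to diagonal aggregates contains Theorem~\ref{thm:old}, with $d-1$ fewer points. Its proof is a Helly-type count, like those in \cite{ASLK} and, for eigenspaces, in \cite{LPS}. Such a count also shows that a safe point exists in (a), but it supplies no certificate. That requires Theorem~\ref{thm:range}. We do not claim that the points in (a) and (b) coincide.

\subsection{Computing an Approximately Safe Point}

We count real arithmetic operations, comparisons and square roots. A Cholesky factorization reduces the aggregate to one with $A_0=I$. Let $\rho>0$ satisfy
\begin{equation}\label{eq:rho}
\|(z^*A_1z,\dots,z^*A_dz)\|\le\rho\qquad\text{for all unit vectors }z.
\end{equation}
Any positive $\rho$ with $\rho^2\ge\sum_{j\ge1}\|A_j\|^2$ will do. Note that $\rho$ depends on the attack as well as on the normal states.

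The first algorithm below repeats Step 3 greedily, in the manner of B\'ar\'any and Onn \cite{BO}. The second adapts the counting argument of Dutta and Dutta \cite{DD} from points to eigenvalues, with a form of operator scaling \cite{Gu} in place of their Forster transform.

\begin{proposition}\label{prop:alg}
Let $0<\varepsilon\le1$. A deterministic algorithm finds a point within distance $\varepsilon\rho$ of the convex hull of the normal states in every $F$-explanation of $A$. The number of operations is
\begin{enumerate}
\item[(a)] polynomial in $N$ and $1/\varepsilon$ if $N>(d+1)F$;
\item[(b)] polynomial in $N$ and $\log(1/\varepsilon)$ if $N>2(d+1)F$.
\end{enumerate}
\end{proposition}

\begin{proof}
Scale the states so that $\rho=1$, and write $D=d+1$. Both algorithms return a convex combination $s$ of vectors of the form in \eqref{eq:rho}, so $\|s\|\le1$.

Suppose that $s$ is outside the normal hull in some explanation. The supporting hyperplane at the nearest point gives an affine function $\ell$ with unit gradient such that $-\ell(s)>0$ is the distance to the hull and $\nu(\ell)\le F$. Its constant term satisfies $a_0<1$ because $\ell(s)<0$. It satisfies $a_0\ge-1$ because $A(\ell)$ is not negative definite. Thus its coefficient vector $a$ has $\|a\|\le\sqrt2$. It suffices to prove $\ell(s)\ge-\varepsilon$ for every such $\ell$.

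(a) Put $R=\lceil(D+1)/(N-DF)\rceil$, $k=RF+1$ and $\widehat A_j=I_R\otimes A_j$. Then $RN>Dk$, and \eqref{eq:rho} holds for $\widehat A$ by convexity. Start with $v_1=\dots=v_k=0$ in $\C^{RN}$. Write $c_l=(v_l^*\widehat A_jv_l)_{j=0}^d$, and let $\bar c$ be the mean of $c_1,\dots,c_k$. Repeat the following $T=\lceil4k^2/\varepsilon^2\rceil$ times.
\begin{enumerate}
\item[(i)] Solve the $Dk$ linear equations $v_l^*\widehat A_j\xi=0$ for a unit vector $\xi$, and put $b=(\xi^*\widehat A_j\xi)_{j=0}^d$.
\item[(ii)] Choose $l$ with $\langle c_l-\bar c,b\rangle\le0$, and replace $v_l$ by $v_l+\xi$.
\end{enumerate}
Return $s=(\bar c_1,\dots,\bar c_d)/\bar c_0$.

An index $l$ as in (ii) exists because the $k$ inner products sum to zero. Each step preserves $v_l^*\widehat A_jv_{l'}=0$ for $l\ne l'$ and adds $b$ to one $c_l$. Here $b_0=1$ and $\|b\|^2\le2$. Hence $\sum_l\|c_l-\bar c\|^2$ changes by
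\[
2\langle c_l-\bar c,b\rangle+(1-1/k)\|b\|^2\le2.
\]
At the end, $\|c_l-\bar c\|\le\sqrt{2T}$ for all $l$, and $\bar c_0=T/k$.

The Gram matrix of $v_1,\dots,v_k$ under the form $\widehat A(\ell)$ is diagonal with entries $\langle a,c_l\rangle$. This form has at most $RF<k$ negative eigenvalues, so some entry is nonnegative. Therefore
\[
\frac Tk\,\ell(s)=\langle a,\bar c\rangle\ge-\sqrt2\,\sqrt{2T},
\]
which gives $\ell(s)\ge-2k/\sqrt T\ge-\varepsilon$.

(b) Set
\[
\kappa=2F+\frac1{2D},\qquad\gamma=\frac1{6N},\qquad\delta=\sqrt{N+1}\,\Big(\frac{\varepsilon}{N}\Big)^{4N}\le1.
\]
Then $D\kappa\le N-\frac12$. With $L=4N\ln(N/\varepsilon)$, we have $\delta=\sqrt{N+1}\,e^{-L}$. Start with $C_j=A_j$, and define
\[
G=\big(\tr(C_iC_j)\big)_{i,j=0}^d+\delta^2I,\qquad\Lambda=\sum_{i,j}(G^{-1})_{ij}C_iC_j.
\]
A symmetric factorization of $I/\kappa-\Lambda$ finds a unit vector $z$ with $z^*\Lambda z>1/\kappa$ if there is one. As long as there is, replace every $C_j$ by $PC_jP$, where
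\[
P=I-(1-\sqrt{1-\gamma})\,zz^*,\qquad P^2=I-\gamma zz^*.
\]
When there is none, return $s=(\tr C_1,\dots,\tr C_d)/\tr C_0$.

We first bound the number of steps. Put $\lambda=z^*\Lambda z$ and $b_j=z^*C_jz$. A step changes $G$ to $G'$, where
\[
G'_{ij}=G_{ij}-2\gamma\operatorname{Re}(z^*C_iC_jz)+\gamma^2b_ib_j.
\]
The Hermitian matrices $\widetilde C_i=\sum_j(G^{-1/2})_{ij}C_j$ satisfy $\Lambda=\sum_i\widetilde C_i^2$. Hence
\[
b^{\mathsf T}G^{-1}b=\sum_i(z^*\widetilde C_iz)^2\le\sum_i\|\widetilde C_iz\|^2=\lambda.
\]
By concavity of $\ln\det$,
\[
\ln\det G'-\ln\det G\le\tr\big(G^{-1}(G'-G)\big)\le-\gamma(2-\gamma)/\kappa.
\]
Initially $\det G\le(N+1)^D$ by Hadamard's inequality, and $\det G\ge\delta^{2D}$ at all times. The number of steps is therefore
\[
T\le\frac{D\kappa L}{\gamma(1-\gamma/2)}=O\big(N^3\ln(N/\varepsilon)\big).
\]

Next we bound $\tr C_0$ at termination. We have $\det C_0=(1-\gamma)^T$ and $(1-\gamma/2)(1-\gamma)\ge1-\frac1{4N}$. Thus
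\[
-\frac1N\ln\det C_0\le\frac{T\gamma}{N(1-\gamma)}\le\frac{1-\frac1{2N}}{1-\frac1{4N}}\,L\le\Big(1-\frac1{4N}\Big)L.
\]
Since $\tr C_0\ge N(\det C_0)^{1/N}$ and $\sqrt{N+1}\le N$, it follows that
\begin{equation}\label{eq:floor}
\delta/\tr C_0\le e^{-L/(4N)}=\varepsilon/N.
\end{equation}

Finally, let $\theta_1,\dots,\theta_N$ be the eigenvalues of $C(\ell)=\sum_ja_jC_j$, and let $\theta=\max_r|\theta_r|$. For every unit vector $z$, the Cauchy--Schwarz inequality and the stopping rule give
\[
\|C(\ell)z\|^2\le(a^{\mathsf T}Ga)(z^*\Lambda z)\le a^{\mathsf T}Ga/\kappa.
\]
Therefore $\kappa\theta^2\le\sum_r\theta_r^2+2\delta^2$. The matrix $C(\ell)$ is congruent to $A(\ell)$, so at most $F$ of the $\theta_r$ are negative. Their total sum is $\ell(s)\tr C_0<0$. Hence $\sum_r|\theta_r|\le2F\theta$ and $\sum_r\theta_r^2\le2F\theta^2$. We obtain $(\kappa-2F)\theta^2\le2\delta^2$, that is, $\theta\le2\sqrt D\,\delta$. Consequently,
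\[
\ell(s)\tr C_0\ge-F\theta\ge-2F\sqrt D\,\delta\ge-N\delta,
\]
and \eqref{eq:floor} gives $\ell(s)\ge-\varepsilon$.
\end{proof}

\noindent\textbf{Remark 3.} For a prescribed absolute error, an attacker who inflates $\rho$ increases the work polynomially in $\rho$ in (a), but only logarithmically in (b).

\subsection{Comparison with Approaches That First Recover Points}

One can try to reduce an aggregate to the setting of \cite{ASLK}. If $q$ nonzero vectors are pairwise orthogonal under every $A_j$, the restriction of $A$ to their span is a diagonal aggregate of $q$ points. Any result for points, including those of \cite{DD,Ha}, then applies to it. Theorem~\ref{thm:LP} is proved along these lines. A dimension count shows that this route must lose a factor of order $d$, however the vectors are chosen.

\begin{proposition}\label{prop:generic}
Let $A_0=I$. For Lebesgue-almost every $(A_1,\dots,A_d)$, a family of nonzero vectors that are pairwise orthogonal under all of $A_0,\dots,A_d$ has at most $1+2(N-1)/(d+1)$ members.
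\end{proposition}

\begin{proof}
Ordered $q$-tuples of mutually orthogonal lines in $\C^N$ form a manifold of real dimension $2Nq-q^2-q$. For a fixed tuple, orthogonality under $A_1,\dots,A_d$ imposes $dq(q-1)$ independent real linear conditions on these matrices. If $(d+1)(q-1)>2(N-1)$, the second number exceeds the first. The pairs consisting of a tuple of lines and compatible matrices then form a manifold of smaller dimension than the space of matrices. Its projection to that space has measure zero.
\end{proof}

Tverberg's theorem needs $q\ge(d+1)F+1$ points. For almost every aggregate, this route can therefore guarantee only $F\le2(N-1)/(d+1)^2$. Theorem~\ref{thm:main} certifies $F\le(N-1)/(d+1)$ for every aggregate.

\section{An Illustrative Example}\label{sec:ex}

Let $d=2$, and let $M>N$ neighbors report the states $(\cos\phi_m,\sin\phi_m)$, where $\phi_m=2\pi m/M$. Let their signatures be
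\[
u_m=M^{-1/2}\big(1,e^{\mathrm i\phi_m},\dots,e^{\mathrm i(N-1)\phi_m}\big).
\]
Summing over roots of unity gives $A_0=I$ and shows that $A_1+\mathrm iA_2$ is the $N\times N$ shift matrix. The aggregate does not depend on $M$, so the agent cannot even count its neighbors.

For every angle $\phi$, the matrix $A_1\cos\phi+A_2\sin\phi$ has the eigenvalues $\cos(r\pi/(N+1))$, $r=1,\dots,N$. By Theorem~\ref{thm:char}, if $N\ge2F+1$, the safe points form the disk of radius $\cos((F+1)\pi/(N+1))$ about the origin. Unlike the safe region of a finite point set, it need not be a polygon.

For $N=3$ and $F=1$, the matrix $V=[\,e_1\;\;e_3\,]$ is a certificate for the origin. Suppose that neighbor $p$ is adversarial. The unit vector $z=(e^{-2\mathrm i\phi_p},0,-1)/\sqrt2$ lies in the range of $V$ and is orthogonal to $u_p$. By \eqref{eq:clean}, it expresses the origin as a convex combination of the states with weights
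\[
|u_m^*z|^2=\frac{1-\cos(2\phi_m-2\phi_p)}{M}.
\]
The adversary has weight zero. The same matrix $V$ gives such a combination for every $p$.

\section{Conclusion}\label{sec:con}

We showed that an agent need not separate its neighbors' states in order to have a provably safe point. For attacks that vanish on a subspace of codimension $F$, the condition $N>(d+1)F$ is necessary and sufficient for every aggregate of size $N$ to have a certified safe point. In general position, one more dimension gives an interior safe point. The proof determines, to within one, the rank up to which joint numerical ranges of Hermitian matrices are always nonempty. Two questions are left open. We have not shown that certificates of order $1$ exist for $(d+1)F<N<(d+1)F+d$. Also, at optimal resilience our algorithm is polynomial in $1/\varepsilon$, and we do not know whether a deterministic algorithm can be polynomial in $\log(1/\varepsilon)$.

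\end{document}
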